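\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Subadditive Duality for Random Number Generation and Its Application to Source and Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can a deterministic function of one general source, with a limited number of values, approximate another? Resolvability, intrinsic randomness and self random number generation are special cases of this question. The known direct and converse conditions do not meet when the two information spectra are a bounded distance apart. We show that the missing quantities are the sums $\sum_x g(P(x))$ with $g$ subadditive.
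First, for finite alphabets and $f$-divergences with $f(t)/t\to0$ as $t\to\infty$, we express the optimum divergence as a supremum over subadditive functions, up to a remainder that depends only on $f$ and the largest probabilities. For bounded divergences the remainder vanishes with the largest probability of the coin.
Next, we give a necessary and sufficient condition for an arbitrary discrete general source to simulate another source, or a channel, in variational distance. It consists of the subadditive inequalities and a packing condition on the atoms of non-vanishing probability. For finely quantized Gaussian sources of the same dimension, it reduces to a comparison of entropies exactly when the dimension is at least two.
Finally, we obtain a closed form for bounded divergences when the spectrum of the coin spreads out, and show that this hypothesis cannot be weakened among coins with vanishing atoms.
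\end{abstract}

\section{Introduction}
A random number generator is a deterministic mapping that turns a coin $X^n$ into an approximation of a target $Y^n$. Three cases have a complete first-order theory for general sources. In the resolvability problem the coin is uniform \cite{HV}, and in the intrinsic randomness problem the target is uniform \cite{VV}. In the self random number generation (SRNG) problem the coin and the target agree, and the mapping may take only $M_n$ values \cite[Sect.~2.6]{Han}.

The optimum rates of these problems for a class of $f$-divergences were found in \cite{N20,NY,N23}. Finer results for a uniform target appear in \cite{Hayashi,RC}. For a memoryless coin and a memoryless target, Kumagai and Hayashi obtained the second-order rates under the Hellinger distance \cite{KH1,KH2}, and Yu and Tan obtained conversion rates under R\'enyi divergences \cite{YT}.

For an arbitrary pair of sources, even the question of whether the error can vanish has had, to our knowledge, only a partial answer \cite{NM,AW}, \cite[Sect.~2.1]{Han}. It is sufficient that the self-information of the coin exceed that of the target by a diverging amount. It is necessary that this excess be asymptotically nonnegative. The SRNG problem lies between the two conditions, since its two spectra coincide. In Nomura's direct proof for that problem \cite{N23}, the improbable sequences are shared out among the probable ones in a balanced way. A factor $e^{n\gamma}$ in $M_n$ is spent to make the pieces small compared with the places they fill. Our starting point is to ask what such a sharing can achieve with no slack at all, for any coin and any target.

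Merging two atoms cannot increase $\sum_x g(P(x))$ when $g$ is subadditive. We prove that, apart from atoms of non-vanishing probability, this is the only obstruction. For the variational distance $d$ and any two discrete distributions $P$ and $Q$, the result reads
\begin{equation}\label{eq:intro}
\inf_\varphi d(Y,\varphi(X))=\sup_g\Big[\sum_y g(Q(y))-\sum_x g(P(x))\Big]+O\Big(q_{\max}\log\frac{e}{q_{\max}}\Big).
\end{equation}
Here $g$ ranges over nondecreasing subadditive functions with $0\le g(t)\le t$, $q_{\max}$ is the largest target probability, and the implied constant is absolute. The remainder is optimal up to the logarithm. We prove a formula of the same kind for the $f$-divergences of \cite{N23} on finite alphabets, with any bound on the number of outputs.

From this duality we derive a necessary and sufficient condition for source and channel simulation, with no assumption on the discrete sources. The condition can be used in both directions. In dimension two or more, a finely quantized Gaussian source simulates every Gaussian source of the same dimension and smaller entropy. In dimension one, it cannot simulate a Gaussian source of slightly smaller variance. We also determine, for coins with vanishing atoms, when the simpler bound given by majorization is tight for all targets.

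Our tools come from integer programming. The relaxation we use is that of Gilmore and Gomory \cite{GG}, and subadditive dual functions go back to work such as \cite{GJ}. For bins of equal size, dual functions of this kind were used by Lueker \cite{Lueker} and by Rhee and Talagrand \cite{RT} to study perfect packings of random items. Here the bins are unequal, their sizes may spread over any number of scales, and their loads are charged by convex functions. We reduce this situation to the bin packing theorem of Hoberg and Rothvoss \cite{HR} by applying the sorting technique of Shmoys and Tardos \cite{ST} twice.

Section II formulates the problem and recalls earlier results. Section III proves the finite blocklength lemmas. Section IV gives the general formula, and Section V applies it to simulation. Section VI treats the closed form, and Section VII concludes.

\section{Preliminaries}
A \emph{general source} ${\bf X}=\{X^n\}_{n\ge1}$ is any sequence of discrete random variables. We write $\iota(X)=-\log P_X(X)$ for the self-information, and $d(\cdot,\cdot)$ for half the $\ell^1$ distance between two distributions. Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line.

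\begin{definition}
The source ${\bf X}$ \emph{simulates} ${\bf Y}$ if $d(Y^n,\varphi_n(X^n))\to0$ for some mappings $\varphi_n$.
\end{definition}

We quote the earlier result for comparison only. In \cite{AW}, conditions of this kind are expressed through the quantiles of the two spectra.

\begin{theorem}[See \cite{NM,AW}]\label{th:old}
If $\iota(X^n)-\iota(Y^n)\to+\infty$ in probability under some couplings, then ${\bf X}$ simulates ${\bf Y}$. If ${\bf X}$ simulates ${\bf Y}$, then under some couplings $\Pr\{\iota(X^n)-\iota(Y^n)<-\gamma\}\to0$ for every $\gamma>0$.
\end{theorem}

Neither condition is exact. The first fails for ${\bf X}={\bf Y}$. The second holds when $X^n$ and $Y^n$ are uniform on $3n$ and $2n$ points, although the least distance is then $1/6$.

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and put $f(0)=\lim_{t\downarrow0}f(t)$. With the usual limiting conventions,
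\[
D_f(Y\|\tilde Y)=\sum_y P_{\tilde Y}(y)\,f\Big(\frac{P_Y(y)}{P_{\tilde Y}(y)}\Big).
\]
We use the three conditions of \cite{N23}.
\begin{description}
\item[C1)] $f$ is nonincreasing.
\item[C2)] $e^{-na}f(e^{-nb})\to0$ for all $a,b>0$.
\item[C3)] $f(t)/t\to0$ as $t\to\infty$.
\end{description}
\emph{Conditions C1) and C3) are assumed throughout}, and C2) only where stated. The variational distance, the Hellinger distance and the $E_\gamma$-divergence belong to this class and are \emph{bounded}, that is, $f(0)<\infty$. The reverse Kullback--Leibler (KL) divergence, $f(t)=-\log t$, belongs to it and is unbounded.

Put $h(u)=uf(1/u)$ and $h(0)=0$. This function is convex and continuous on $[0,\infty)$. An output with target probability $q>0$ and actual probability $s$ contributes
\[
\ell(q,s):=q\,h(s/q)
\]
to the divergence.

We now fix one blocklength. Let $P=(p_1\ge p_2\ge\cdots)$ and $Q=(q_1\ge q_2\ge\cdots)$ list the positive probabilities of the coin $X$ and the target $Y$, and write $P(A)=\sum_{i\in A}p_i$. Both lists are finite unless we say otherwise.

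\begin{definition}[Optimum divergence]
$D_f^*(P,Q,M)$ is the minimum of $D_f(Y\|\psi(\varphi(X)))$ over all mappings $\varphi$ into $\{1,\dots,M\}$ and all mappings $\psi$ from this set into the target alphabet.
\end{definition}

The SRNG problem is the case $P=Q$.

\begin{remark}\label{rem:sort}
An output of target probability zero costs $f(0)=\sup h'$ per unit of mass, so it can be merged with another output without loss. We therefore take $M$ to be at most the length of each list. For $s\ge s'$, the difference $\ell(q,s)-\ell(q,s')=\int_{s'}^s h'(t/q)\,dt$ is nonincreasing in $q$. Hence larger masses should go to more probable outputs, and
\begin{equation}\label{eq:partition}
D_f^*(P,Q,M)=\min\sum_{j=1}^M\ell(q_j,P(A_j)).
\end{equation}
The minimum is over partitions of the coin atoms into $M$ possibly empty sets. It is attained with $P(A_1)\ge\dots\ge P(A_M)$.
\end{remark}

\begin{definition}[Test functions]
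$\cS$ is the set of continuous $g:[0,\infty)\to\mathbb{R}$ with $g(0)=0$ and $g(s+t)\le g(s)+g(t)$. The subset $\cS_0$ consists of the nondecreasing $g\in\cS$ with $g(t)\le t$.
\end{definition}

Every $g\in\cS_0$ is $1$-Lipschitz, and $\cS_0$ is invariant under the scaling $g\mapsto\lambda g(\cdot/\lambda)$, $\lambda>0$. It contains the nonconcave functions
\begin{equation}\label{eq:twostep}
g_{\tau,a}(t)=\min\{t,\tau\}+\min\{(t-a)^+,\tau\},\qquad 0<\tau\le a.
\end{equation}
Indeed, if $s\le\tau$, then $g_{\tau,a}(s+t)\le s+g_{\tau,a}(t)=g_{\tau,a}(s)+g_{\tau,a}(t)$. If $s,t\ge\tau$, then $g_{\tau,a}(s+t)\le2\tau\le g_{\tau,a}(s)+g_{\tau,a}(t)$.

Given finitely many items with positive weights $p_i$, a \emph{pattern} is a vector $\nu=(\nu_i)$ of nonnegative integers. Its \emph{load} is $w(\nu)=\sum_i\nu_ip_i$. A pattern may repeat an item. Besides linear programming duality and the integrality of bipartite matching polytopes, we use the following result.

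\begin{theorem}[Hoberg and Rothvoss \cite{HR}]\label{th:HR}
Suppose that numbers $z_\nu\ge0$, indexed by the patterns of load at most $B$, satisfy $\sum_\nu z_\nu\nu_i\ge1$ for every item $i$. Put $K=\sum_\nu z_\nu$. Then the items can be partitioned into at most $K+C\log(2+K)$ sets, each of weight at most $B$.
\end{theorem}

\section{Fundamental Lemmas}
In the first two lemmas there are finitely many items, whose weights $p_i\in(0,\varepsilon]$ have sum at most $1$, where $\varepsilon\le1$. There are also finitely many \emph{bins} $j$, each with a continuous convex loss $\ell_j:[0,\infty)\to\mathbb{R}$. A \emph{fractional code} gives each bin a random pattern $N_j$, taking finitely many values, such that
\begin{equation}\label{eq:usage}
\sum_j\E N_{j,i}\le1\quad\text{for every item }i.
\end{equation}
Its \emph{cost} is $\sum_j\E\,\ell_j(w(N_j))$. The first lemma rounds such a code, with a loss that is independent of the numbers of items and bins.

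\begin{lemma}\label{lem:round}
Consider a fractional code with total mean load $m=\sum_j\E w(N_j)$. Suppose that $w(N_j)\le b$ almost surely for all but $J$ exceptional bins, where $0<b\le2$. Then there are capacities $c_j\ge0$ and disjoint sets $A_j$ of items such that $P(A_j)\le c_j$, the sum $\sum_j\ell_j(c_j)$ is at most the cost of the code, and
\[
\sum_jc_j\le m+b,\qquad \sum_jP(A_j)\ge m-J\varepsilon-Cb\log\frac4b .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Choice of capacities.}
For an exceptional bin put $c_j=\E w(N_j)$ and $N_j'=N_j$. Jensen's inequality gives $\ell_j(c_j)\le\E\,\ell_j(w(N_j))$.

Let $K$ be the number of other bins. For these bins, list the pairs $(j,\nu)$ in nonincreasing order of load, giving each pair the mass $\Pr\{N_j=\nu\}$. Cut the list into $K$ consecutive blocks of mass one, splitting pairs where necessary. This is a fractional perfect matching between bins and blocks, in a bipartite multigraph whose edge $(j,\nu)$ costs $\ell_j(w(\nu))$. There is an integral perfect matching of no greater cost. If it joins block $r$ to bin $j_r$ through the pattern $\nu$, put $c_{j_r}=w(\nu)$. The assertion on $\sum_j\ell_j(c_j)$ follows.

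We have $c_{j_1}\le b$, and for $r\ge2$ the capacity $c_{j_r}$ is at most the mean load of block $r-1$. Thus $\sum_jc_j\le m+b$.

Let $N'_{j_r}$ be a random pattern drawn from block $r+1$, and let $N'_{j_K}=0$. Then $w(N'_{j_r})\le c_{j_r}$ almost surely, and (\ref{eq:usage}) still holds. Only the first block has been dropped, so the total mean load is at least $m-b$.

\emph{Step 2: Division of the items among groups of bins.}
Put $b_l=2^{-l}b$ for $l\ge0$. Let the group $\mathcal{B}_l$ consist of the nonexceptional bins with $b_l/2<c_j\le b_l$, and let each exceptional bin be a group by itself. The remaining bins have capacity zero and receive nothing.

A group $\mathcal{B}$ uses the amount $z_{\mathcal{B}}(i)=\sum_{j\in\mathcal{B}}\E N'_{j,i}$ of item $i$. List these amounts in nonincreasing order of $p_i$, and cut the list into blocks of total amount one, the last block possibly being smaller. Do this for every group. By (\ref{eq:usage}) we obtain a fractional matching between items and blocks, whose matched weight is at least $m-b$. Choose an integral matching, on the same edges, whose matched weight is at least as large.

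In each group $\mathcal{B}$, discard the item matched to the first block, and let $I_{\mathcal{B}}$ be the set of the other items matched to its blocks. The discarded item weighs at most $\varepsilon$ for an exceptional bin and at most $b_l$ for $\mathcal{B}_l$. So the disjoint sets $I_{\mathcal{B}}$ have total weight at least $m-3b-J\varepsilon$.

Now modify the patterns $N'_j$, $j\in\mathcal{B}$. Assign each occurrence of an item $i$ to a random block $r$ of $\mathcal{B}$, in proportion to the part of $z_{\mathcal{B}}(i)$ in that block. Replace the occurrence by the item matched to block $r+1$, or delete it if there is no such item. By the ordering, no load increases. A block that has a successor has total amount one. Hence every item of $I_{\mathcal{B}}$ is now used exactly once in expectation within $\mathcal{B}$.

For an exceptional bin $j$ this gives $P(I_{\{j\}})\le\E w(N_j)=c_j$, and we put $A_j=I_{\{j\}}$.

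\emph{Step 3: Packing within a group.}
Let $K_l=|\mathcal{B}_l|$, so that $K_l\le2(m+b)/b_l\le6/b_l$. For each $j\in\mathcal{B}_l$ create a dummy item of weight $3b_l-c_j$, and add it to the modified pattern of $j$. The resulting patterns have load at most $3b_l$ and total mass $K_l$. They cover each dummy and each item of $I_{\mathcal{B}_l}$ once.

By Theorem \ref{th:HR}, these items can be partitioned into at most $K_l+C\log(2+K_l)$ sets of weight at most $3b_l$. Each dummy weighs at least $2b_l$, so the dummies lie in $K_l$ different sets. Let $A_j$ consist of the items that share a set with the dummy of $j$. Then $P(A_j)\le c_j$. Over all groups, the sets without a dummy have total weight at most
\[
\sum_{l\ge0}3b_l\,C\log\Big(2+\frac{6}{b_l}\Big)\le Cb\log\frac4b .
\]
Together with Step 2, this proves the last assertion.
\end{IEEEproof}

For $T\in\{1,2\}$, let $\mathrm{LP}^{\le}_T$ be the least cost of a fractional code whose loads are at most $T$. Let $\mathrm{LP}^{=}_T$ be the least cost when equality is required in (\ref{eq:usage}). Both are feasible finite linear programs. By duality, each equals
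\begin{equation}\label{eq:dual}
\max_u\Big[\sum_j\min_{\nu:\,w(\nu)\le T}\{\ell_j(w(\nu))+u\cdot\nu\}-\sum_iu_i\Big],
\end{equation}
where the prices $u_i$ are nonnegative in the first case and real in the second. With a sufficiently large absolute constant $C$, put
\[
\eta(\varepsilon)=C\sqrt{\varepsilon\log(e/\varepsilon)}.
\]

\begin{lemma}\label{lem:lp}
For either program there are capacities $c_j$ and disjoint sets $A_j$ such that $P(A_j)\le c_j$, the sum $\sum_j\ell_j(c_j)$ is at most the value of the program, and $\sum_j(c_j-P(A_j))\le\eta(\varepsilon)$. For $\mathrm{LP}^=_T$, the items outside $\bigcup_jA_j$ also have total weight at most $\eta(\varepsilon)$.
\end{lemma}

\begin{IEEEproof}
Among the optimal codes, choose one that minimizes $\sum_j\E[w(N_j)^2]$. Suppose that two patterns of one bin have positive probability and loads differing by more than $\varepsilon$. On equal small portions of their probabilities, move one item from the heavier pattern to the lighter. The expected use of each item is unchanged. Both new loads lie strictly between the old ones and have the same sum. So the cost does not increase and the second moment decreases, which is a contradiction. Therefore $w(N_j)\le\E w(N_j)+\varepsilon$ almost surely.

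Put $\beta=\sqrt{\varepsilon/\log(e/\varepsilon)}$, so that $\varepsilon\le\beta\le1$. At most $1/\beta$ bins have mean load above $\beta$. Apply Lemma \ref{lem:round} with these bins as the exceptional ones and with $b=2\beta$. Each of $J\varepsilon$, $b$ and $b\log(4/b)$ is at most $C\sqrt{\varepsilon\log(e/\varepsilon)}$. For $\mathrm{LP}^=_T$, the total mean load $m$ is the total weight of the items, which gives the last assertion.
\end{IEEEproof}

The next lemma completes a partial assignment to a mapping. Define
\begin{equation}\label{eq:rho}
\rho_f(\eta)=\max_{0\le u\le\eta}\{-h(u)\}+2\eta f(q_1/2).
\end{equation}
If $f(0)<\infty$, then $\rho_f(\eta)\to0$ as $\eta\to0$, uniformly in $Q$.

\begin{lemma}\label{lem:repair}
Let $P$ and $Q$ be probability distributions. Let $A_1,\dots,A_M$ be disjoint sets of coin atoms with $P(A_j)\le c_j$. Suppose that $\sum_j(c_j-P(A_j))\le\eta$ and $1-\sum_jP(A_j)\le\eta$. Adding the unassigned atoms to $A_1$ gives a mapping whose divergence is at most
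\[
\sum_{j=1}^M\ell(q_j,c_j)+\rho_f(\eta).
\]
\end{lemma}

\begin{IEEEproof}
Put $e_j=c_j-P(A_j)$ for $j\le M$, and $e_j=0$ otherwise. A convex function that vanishes at $0$ is superadditive, so $\ell(q_j,P(A_j))\le\ell(q_j,c_j)-\ell(q_j,e_j)$. Jensen's inequality gives $\sum_j\ell(q_j,e_j)\ge h(\sum_je_j)$. This accounts for the first term of (\ref{eq:rho}).

On $[0,1]$, the slope of $\ell(q_1,\cdot)$ is at most
\[
\ell(q_1,2)-\ell(q_1,1)=2f(q_1/2)-f(q_1)\le2f(q_1/2).
\]
So the added atoms cost at most the second term of (\ref{eq:rho}).
\end{IEEEproof}

\section{Optimum $f$-Divergence}
\subsection{General formula}
Define
\begin{equation}\label{eq:Gf}
\Gamma_f(P,Q,M)=\sup_{g\in\cS}\Big[\sum_{j=1}^M\min_{0\le s\le1}\{\ell(q_j,s)+g(s)\}-\sum_ig(p_i)\Big].
\end{equation}
To cover coins with large atoms, we also allow those atoms to be placed by hand. Fewer than $1/\varepsilon$ atoms have $p_i>\varepsilon$. For an assignment $\alpha$ of these atoms to $\{1,\dots,M\}$, let $a_j$ be the mass assigned to $j$. Put
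\begin{equation}\label{eq:Gfe}
\Gamma_{f,\varepsilon}(P,Q,M)=\min_\alpha\sup_{g\in\cS}\Big[\sum_{j=1}^M\min_{0\le s\le1}\{\ell(q_j,a_j+s)+g(s)\}-\sum_{i:\,p_i\le\varepsilon}g(p_i)\Big].
\end{equation}
For $\varepsilon\ge p_1$ this equals $\Gamma_f$.

\begin{theorem}\label{th:main}
Let $f$ satisfy C1) and C3). For all finitely supported $P$ and $Q$, all $M$, and all $0<\varepsilon\le1$,
\[
\Gamma_{f,\varepsilon}\le D_f^*\le\Gamma_{f,\varepsilon}+\rho_f(\eta(\varepsilon)).
\]
In particular, $\Gamma_f\le D_f^*\le\Gamma_f+\rho_f(\eta(p_1))$.
\end{theorem}

\begin{IEEEproof}
(Direct Part:)
Fix an assignment $\alpha$ attaining (\ref{eq:Gfe}). Take the atoms with $p_i\le\varepsilon$ as items, and put $\ell_j(s)=\ell(q_j,a_j+s)$. Apply Lemma \ref{lem:lp} to $\mathrm{LP}^=_1$. Then apply Lemma \ref{lem:repair} to the sets $\alpha^{-1}(j)\cup A_j$ and the capacities $a_j+c_j$. This gives
\[
D_f^*\le\mathrm{LP}^=_1+\rho_f(\eta(\varepsilon)).
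\]

It remains to show that $\mathrm{LP}^=_1\le\Gamma_{f,\varepsilon}$. Let $u$ attain (\ref{eq:dual}), and choose $\lambda_0\ge0$ with $|u_i|\le\lambda_0p_i$ for every item. For $\lambda>\lambda_0$ define
\[
g_\lambda(s)=\inf_\nu\{u\cdot\nu+\lambda|s-w(\nu)|\},
\]
where $\nu$ ranges over all patterns. The expression in braces is at least
\begin{equation}\label{eq:coercive}
-\lambda_0s+(\lambda-\lambda_0)|s-w(\nu)|.
\end{equation}
Thus $g_\lambda$ is finite and $\lambda$-Lipschitz, with $g_\lambda(0)=0$ and $g_\lambda(p_i)\le u_i$. It is subadditive, because patterns can be added. Hence $g_\lambda\in\cS$.

Minimize $\ell_j(s)+u\cdot\nu+\lambda|s-w(\nu)|$ over $s\in[0,1]$ and all $\nu$. The minimum is at most $\ell_j(0)$. By (\ref{eq:coercive}) it is attained, and every minimizer has $|s-w(\nu)|=O(1/\lambda)$. Only finitely many patterns have load at most $2$, so $w(\nu)\le1$ once $\lambda$ is large. The continuity of $\ell_j$ now gives
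\[
\liminf_{\lambda\to\infty}\ \min_{0\le s\le1}\{\ell_j(s)+g_\lambda(s)\}\ge\min_{\nu:\,w(\nu)\le1}\{\ell_j(w(\nu))+u\cdot\nu\}.
\]
Sum over $j$ and use $g_\lambda(p_i)\le u_i$ to obtain $\Gamma_{f,\varepsilon}\ge\mathrm{LP}^=_1$.

(Converse Part:)
Take an optimal partition in (\ref{eq:partition}). Let $\alpha$ be its restriction to the large atoms, and write $P(A_j)=a_j+s_j$. For $g\in\cS$, subadditivity gives $\sum_jg(s_j)\le\sum_{p_i\le\varepsilon}g(p_i)$. Therefore
\[
D_f^*\ge\sum_j\{\ell(q_j,a_j+s_j)+g(s_j)\}-\sum_{i:\,p_i\le\varepsilon}g(p_i).
\]
Minimizing over each $s_j$ and taking the supremum over $g$ yields $D_f^*\ge\Gamma_{f,\varepsilon}$.
\end{IEEEproof}

\begin{corollary}\label{cor:general}
Let ${\bf X}$ and ${\bf Y}$ be general sources with finite support at each blocklength, and let $M_n$ be arbitrary. Evaluate all quantities at $(P_{X^n},P_{Y^n},M_n)$.
\begin{enumerate}
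\item If $f(0)<\infty$, then
\[
\limsup_{n\to\infty}D_f^*=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Gamma_{f,\varepsilon}.
\]
If also $p_1\to0$, then $D_f^*-\Gamma_f\to0$.
\item Suppose that $f$ satisfies C2), and that $p_1\le e^{-na}$ and $q_1\ge e^{-nb}$ for some $a,b>0$ and all large $n$. Then $D_f^*-\Gamma_f\to0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In the first case the remainder in Theorem \ref{th:main} tends to zero with $\varepsilon$, uniformly in $n$. In the second case, for large $n$ we have $\eta(p_1)\le e^{-na/3}$ and $f(q_1/2)\le f(e^{-n(b+1)})$, so C2) applies.
\end{IEEEproof}

\subsection{Particularization to the variational distance}
For the variational distance the inner minimization disappears, and countable alphabets cause no difficulty. Let $P$ and $Q$ be finite or countable nonincreasing lists of nonnegative weights, each with sum at most $1$. Define
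\begin{align*}
V(P,Q)&=\inf_{A_1,A_2,\dots\text{ disjoint}}\ \sum_j(q_j-P(A_j))^+,\\
\Gamma(P,Q)&=\sup_{g\in\cS_0}\Big[\sum_jg(q_j)-\sum_ig(p_i)\Big].
\end{align*}
For probability distributions, $V(P,Q)=\inf_\varphi d(Y,\varphi(X))$. If only $M$ outputs are allowed, the optimum distance is $V(P,(q_1,\dots,q_M))+\sum_{j>M}q_j$.

\begin{theorem}\label{th:tv}
For all such $P$ and $Q$,
\[
0\le V(P,Q)-\Gamma(P,Q)\le C\min\Big\{\sqrt{p_1\log\frac e{p_1}},\ q_1\log\frac e{q_1}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
Both $V$ and $\Gamma$ are $1$-Lipschitz in each argument for the $\ell^1$ norm. By truncation we may assume that the lists are finite.

(Direct Part:)
Put $\ell_j(s)=(q_j-s)^+$, and let $u\ge0$ attain (\ref{eq:dual}) for $\mathrm{LP}^\le_2$. The function
\[
g(t)=\inf_\nu\{u\cdot\nu+(t-w(\nu))^+\}
\]
belongs to $\cS_0$ and satisfies $g(p_i)\le u_i$. Removing one item from a pattern of load above $2$ leaves a load above $1$. So for $t\le1$ the infimum may be restricted to $w(\nu)\le2$. Hence
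\[
\mathrm{LP}^\le_2=\sum_jg(q_j)-\sum_iu_i\le\Gamma(P,Q).
\]
Whenever the sets $A_j$ are disjoint and $P(A_j)\le c_j$, we have
\begin{equation}\label{eq:Vcap}
V(P,Q)\le\sum_j\ell_j(c_j)+\sum_j(c_j-P(A_j)).
\end{equation}
Lemma \ref{lem:lp} with $\varepsilon=p_1$ now gives the first bound.

For the second bound, take an optimal fractional code and replace every weight $p_i$ by $\min\{p_i,q_1\}$. This changes neither $V$ nor the loss of any pattern. Delete items from each pattern until its new load is at most $2q_1$. The loss is again unchanged. Now use (\ref{eq:Vcap}) and Lemma \ref{lem:round} with $J=0$ and $b=2q_1$.

(Converse Part:)
For $g\in\cS_0$ and disjoint sets $A_j$,
\[
g(q_j)\le g(P(A_j))+(q_j-P(A_j))^+\le\sum_{i\in A_j}g(p_i)+(q_j-P(A_j))^+ .
\]
Summing over $j$ gives $\Gamma\le V$.
\end{IEEEproof}

\subsection{Discussion}
The quantity $\Gamma$ is a functional of the two information spectra. With $\theta_g(s)=e^sg(e^{-s})$,
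\[
\Gamma(P,Q)=\sup_{g\in\cS_0}\big\{\E\,\theta_g(\iota(Y))-\E\,\theta_g(\iota(X))\big\}.
\]
Concave test functions give the familiar majorization inequalities. For the uniform distributions on $3n$ and $2n$ points they detect nothing. The function (\ref{eq:twostep}) with $\tau=1/(6n)$ and $a=1/(3n)$ gives the correct value $1/6$.

There is also an exact operational meaning. Let $U_N$ be uniform on $N$ points. Scale invariance gives $\Gamma(P\times U_N,Q\times U_N)=\Gamma(P,Q)$, so Theorem \ref{th:tv} yields
\[
\Gamma(P,Q)=\lim_{N\to\infty}V(P\times U_N,Q\times U_N).
\]
Thus $\Gamma$ is the optimum error when a large uniform random number may be borrowed and must be returned.

A remainder is unavoidable. Consider
\begin{equation}\label{eq:example}
P=\tfrac1{60}(15,10,10,6,6,6,6,1),\qquad Q=(\tfrac12,\tfrac12).
\end{equation}
Each $p_i$ equals $\frac12$ divided by an integer. Hence $g(p_i)\ge2p_i\,g(\frac12)$ for $g\in\cS_0$, and $\Gamma=0$. No set of coin atoms has mass $\frac12$, so $V\ge1/60$.

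Now multiply both lists by $\delta<1$, and complete both to distributions with the same sufficiently small atoms. Then $\Gamma$ remains zero. Every placement of the eight large coin atoms overfills the outputs by at least $\delta/61$, so $V\ge\delta/61$, while $q_1=\delta/2$. Hence the remainder in (\ref{eq:intro}) cannot be replaced by $o(q_{\max})$.

\section{Application to Source and Channel Simulation}
In this section the alphabets may be countable. Example (\ref{eq:example}) shows that large atoms need a condition of their own. For an assignment $\alpha$ of the atoms with $p_i>\varepsilon$ to the target atoms, let $a_j$ be the mass assigned to $j$. Define the least overflow
\[
\Omega_\varepsilon(P,Q)=\min_\alpha\sum_j(a_j-q_j)^+ .
\]
It is determined by the $\lfloor1/\varepsilon\rfloor$ largest probabilities of each distribution.

\begin{theorem}\label{th:sim}
For all discrete probability distributions $P,Q$ and all $0<\varepsilon<1$,
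\begin{equation}\label{eq:sandwich}
\max\{\Gamma,\Omega_\varepsilon\}\le V\le\Gamma+\Omega_\varepsilon+\frac{C}{\log(1/\varepsilon)}.
\end{equation}
Consequently, a general source ${\bf X}$ simulates a general source ${\bf Y}$ if and only if
\begin{enumerate}
\item $\Gamma(P_{X^n},P_{Y^n})\to0$, and
\item $\Omega_\varepsilon(P_{X^n},P_{Y^n})\to0$ for every fixed $\varepsilon>0$.
\end{enumerate}
The second condition may be omitted if the largest probability of $X^n$, or that of $Y^n$, tends to zero.
\end{theorem}

\begin{IEEEproof}
(Direct Part:)
Let $k(t)$ be the number of atoms with $p_i>t$. Since $\int_0^\infty k(t)\,dt=1$, some $t\in[\varepsilon,\sqrt\varepsilon]$ satisfies
\begin{equation}\label{eq:goodscale}
t\,k(t)\le\frac2{\log(1/\varepsilon)}.
\end{equation}
Let $\alpha$ attain $\Omega_t$, and note that $\Omega_t\le\Omega_\varepsilon$. Let $P'$ list the atoms with $p_i\le t$, and let $Q'$ list the remaining demands $q_j'=(q_j-a_j)^+$. By Theorem \ref{th:tv},
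\begin{equation}\label{eq:residual}
V(P,Q)\le V(P',Q')\le\Gamma(P',Q')+C\sqrt{t\log(e/t)}.
\end{equation}

To bound $\Gamma(P',Q')$, we make a test function almost linear above the scale $t$. Given $g\in\cS_0$, put
\[
\kappa=\inf_{0<s\le t}\frac{g(s)}s\in[0,1],\qquad\tilde g(s)=\max\{g(s),\kappa s\}.
\]
A maximum of subadditive functions is subadditive, so $\tilde g\in\cS_0$. Moreover, $\tilde g=g$ on $[0,t]$. For $0<r\le t$, division of $s$ by $r$ with remainder gives $g(s)\le s\,g(r)/r+t$. Hence
\[
\kappa s\le\tilde g(s)\le\kappa s+t\qquad(s\ge0).
\]

Suppose that $\alpha$ assigns $k_j\ge1$ atoms to $j$. Since $q_j'+a_j=q_j+(a_j-q_j)^+$,
\begin{align*}
g(q_j')+\sum_{i:\,\alpha(i)=j}\tilde g(p_i)&\le\kappa(q_j'+a_j)+(k_j+1)t\\
&\le\tilde g(q_j)+(a_j-q_j)^++2k_jt .
\end{align*}
The resulting inequality also holds when $k_j=0$, because $g\le\tilde g$. Sum it over $j$ and subtract $\sum_i\tilde g(p_i)$. This gives
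\[
\sum_jg(q_j')-\sum_{i:\,p_i\le t}g(p_i)\le\Gamma(P,Q)+\Omega_t+2t\,k(t).
\]
Take the supremum over $g$. The upper bound in (\ref{eq:sandwich}) then follows from (\ref{eq:goodscale}), (\ref{eq:residual}) and $t\le\sqrt\varepsilon$.

(Converse Part:)
Theorem \ref{th:tv} gives $\Gamma\le V$. The variational distance of a partition $\{A_j\}$ is $\sum_j(P(A_j)-q_j)^+$. Removing the small atoms cannot increase this sum, so $\Omega_\varepsilon\le V$.

The criterion follows from (\ref{eq:sandwich}) on letting $n\to\infty$ and then $\varepsilon\downarrow0$. The last assertion follows from Theorem \ref{th:tv}.
\end{IEEEproof}

In channel simulation \cite{AW}, the generator also sees the input $Z^n$ of a discrete channel with output $Y^n$. We allow the coin to depend on this input.

\begin{corollary}
There are mappings $\varphi_n$ with
\[
d\big((Z^n,Y^n),(Z^n,\varphi_n(Z^n,X^n))\big)\to0
\]
if and only if $\E\,\Gamma(P_{X^n|Z^n},P_{Y^n|Z^n})\to0$ and $\E\,\Omega_\varepsilon(P_{X^n|Z^n},P_{Y^n|Z^n})\to0$ for every $\varepsilon>0$. The expectations are over $Z^n$.
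\end{corollary}

\begin{IEEEproof}
The mapping can be chosen separately for each input. So the infimum of the distance is $\E\,V(P_{X^n|Z^n},P_{Y^n|Z^n})$, and we can average (\ref{eq:sandwich}).
\end{IEEEproof}

Quantized continuous sources form a natural class whose spectra stay a bounded distance apart. Let $\xi$ and $\zeta$ have probability densities $u$ and $v$ on $\mathbb{R}^r$. Put $X^n=\lfloor n\xi\rfloor$ and $Y^n=\lfloor n\zeta\rfloor$, coordinatewise.

\begin{theorem}\label{th:cont}
For these sources,
\begin{equation}\label{eq:cont}
\lim_{n\to\infty}V(P_{X^n},P_{Y^n})=\sup_{g\in\cS_0}\int_{\mathbb{R}^r}\{g(v(x))-g(u(x))\}\,dx .
\end{equation}
If $\xi$ and $\zeta$ are nondegenerate Gaussian vectors, the following statements hold.
\begin{enumerate}
\item For $r\ge2$, ${\bf X}$ simulates ${\bf Y}$ if and only if the differential entropy of $\xi$ is at least that of $\zeta$.
\item For $r=1$, there is $\delta_0>0$ such that ${\bf X}$ does not simulate ${\bf Y}$ when the standard deviation of $\xi$ is $1+\delta$ times that of $\zeta$ and $0<\delta<\delta_0$.
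\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $u_n$ and $v_n$ be the averages of $u$ and $v$ over the quantization cells. By scale invariance,
\[
\Gamma(P_{X^n},P_{Y^n})=\sup_{g\in\cS_0}\int\{g(v_n)-g(u_n)\}.
\]
The averages converge in $L^1$, the test functions are $1$-Lipschitz, and the largest cell probability tends to zero. Theorem \ref{th:tv} therefore gives (\ref{eq:cont}).

1) In a fixed dimension, a Gaussian density has smaller entropy exactly when its maximum is larger. If $\max u>\max v$, the function $g(t)=\min\{t,\max v\}$ makes the integral in (\ref{eq:cont}) positive.

Suppose that $\max u\le\max v$, and first let $r=2$. If $\max u=a$, then $u(\xi)$ is uniform on $(0,a)$. Hence
\[
\int g(u)=I(a):=\frac1a\int_0^a\frac{g(t)}t\,dt .
\]
We show that $I$ is nonincreasing. Let $T_1,T_2,\dots$ be independent and uniform on $(0,1)$, and put $W_i=T_1\cdots T_{i-1}(1-T_i)$. Then $\sum_iW_i=1$ almost surely. The density of $W_i$ is $(-\log t)^{i-1}/(i-1)!$, and these densities sum to $1/t$. By subadditivity and continuity,
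\[
g(a)\le\E\sum_ig(aW_i)=\int_0^a\frac{g(t)}t\,dt .
\]
This is the inequality $I'(a)\le0$. Thus $\int g(v)\le\int g(u)$ for every $g\in\cS_0$.

For $r>2$, the integral $\int g(u)$ depends on the Gaussian density $u$ only through its maximum, by a volume-preserving affine change of variables. So we may assume that $u$ and $v$ are products of two-dimensional Gaussian densities with a common density $\phi(z)$ on $\mathbb{R}^{r-2}$. Apply the case $r=2$ to $t\mapsto g(\phi(z)t)/\phi(z)$, and integrate against $\phi(z)\,dz$.

2) We may take $v$ to be the standard normal density and $u(x)=v(x/\lambda)/\lambda$, where $\lambda=1+\delta$ and $\delta<1$. Put $a=\max u$ and $\tau=\delta a$, so that $\max v=a+\tau$. For $g=g_{\tau,a}$, the integral in (\ref{eq:cont}) equals
\[
\int(v-a)^++\int\min\{v,\tau\}-\int\min\{v,\lambda\tau\}
\ \ge\ \int(v-a)^+-\delta\int\min\{v,\tau\}.
\]
Since $v$ has a nondegenerate quadratic maximum, $\int(v-a)^+$ is of exact order $\delta^{3/2}$. The subtracted term is $O(\delta^2\sqrt{\log(1/\delta)})$. So the limit in (\ref{eq:cont}) is positive for small $\delta$.
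\end{IEEEproof}

Theorem \ref{th:old} decides neither the possibility in the first statement nor the impossibility in the second. In both cases the limiting spectrum of the coin is that of the target shifted by a nonnegative constant.

\section{Alternative Expression Using a Concave Majorant}
We return to finite alphabets. Put $F_P(k)=\sum_{i\le k}p_i$ and $F_Q(k)=\sum_{j\le k}q_j$. These functions carry the same information as the smooth max entropies used in \cite{NY,N23}. Let $L$ be the least concave function on $[0,F_Q(M)]$ that lies above the points
\[
(F_Q(k),F_P(k)),\quad0\le k<M,\qquad\text{and}\qquad(F_Q(M),1).
\]
Define
\[
\Phi_f(P,Q,M)=\int_0^{F_Q(M)}h(L'(t))\,dt,\qquad\Lambda(P)=\max_kk\,p_k .
\]
For the Hellinger distance, the construction of $L$ corresponds to the optimal majorization conversion of Vidal, Jonathan and Nielsen \cite{VJN}. Majorization is also the converse tool in \cite{KH1,KH2}.

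The number $\Lambda(P)$ measures the concentration of the spectrum of the coin. It is the supremum over $a>0$ of
\[
a\,|\{i:p_i\ge a\}|=\E\Big[\frac a{P_X(X)}\,1\{P_X(X)\ge a\}\Big].
\]
Hence, with $\omega(\gamma)=\sup_s\Pr\{s\le\iota(X)\le s+\gamma\}$,
\begin{equation}\label{eq:levy}
e^{-\gamma}\omega(\gamma)\le\Lambda(P)\le\omega(\gamma)+e^{-\gamma}\qquad(\gamma>0).
\end{equation}
So $\Lambda(P_{X^n})\to0$ means that intervals of bounded length carry a uniformly vanishing part of the spectrum.

\begin{theorem}\label{th:closed}
Let $f$ satisfy C1) and C3). For all finitely supported $P,Q$ and all $M$,
\[
\Phi_f\le D_f^*\le\Phi_f+\rho_f(\Lambda(P)),
\]
and a single mapping meets the upper bound for all such $f$.

Conversely, for every $P$ there is a $Q$ such that, with no restriction on $M$,
\[
\Phi_f=0\ \text{ for all }f,\qquad V(P,Q)\ge\frac{\Lambda(P)}{36}-\frac{p_1}8 .
\]
Thus, for a coin with $p_1\to0$, the relation $D_f^*-\Phi_f\to0$ holds for all targets, all $M_n$ and all bounded divergences if and only if $\Lambda(P_{X^n})\to0$.
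\end{theorem}

\begin{IEEEproof}
Put $c_j=L(F_Q(j))-L(F_Q(j-1))$ for $j\le M$. These numbers sum to $1$. They are positive, because $F_P(k)<1$ for $k<M$. Also $\Phi_f=\sum_j\ell(q_j,c_j)$.

(Direct Part:)
The partial sums of $(c_j)$ dominate those of $P$. For every $a>0$ this gives
\[
\sum_j(c_j-a)^+\ge\max_{k\ge0}\{F_P(k)-ka\}=\sum_i(p_i-a)^+,
\]
or equivalently $\sum_j\min\{c_j,a\}\le\sum_i\min\{p_i,a\}$.

Take the coin atoms in nonincreasing order. Put each into any bin $j$ where it fits within the capacity $c_j$, and discard it if there is no such bin. Suppose that some atom is discarded, and let $a$ be the mass of the last one. At that moment every bin has less than $a$ of room. So the total room is at most
\[
\sum_j\min\{c_j,a\}\le a\,|\{i:p_i\ge a\}|+\sum_{i:\,p_i<a}p_i .
\]
All atoms smaller than $a$ are packed afterwards. The final room, which equals the discarded mass, is therefore at most $\Lambda(P)$. Lemma \ref{lem:repair} gives the upper bound, with a mapping that does not depend on $f$.

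(Converse Part:)
By Remark \ref{rem:sort}, an optimal partition has masses $s_1\ge\dots\ge s_M$. The $k$ largest coin atoms lie in at most $k$ sets, so $S_k:=s_1+\dots+s_k\ge F_P(k)$. Let $d_j$ be the right derivative of $h$ at $c_j/q_j$. It is nonincreasing in $j$. Convexity and summation by parts give
\[
D_f^*-\Phi_f\ge\sum_jd_j(s_j-c_j)=\sum_{k<M}(d_k-d_{k+1})\{S_k-L(F_Q(k))\}.
\]
If $d_k>d_{k+1}$, then $L$ has a corner at $F_Q(k)$, and so $L(F_Q(k))=F_P(k)\le S_k$. Every term is therefore nonnegative.

(Sharpness:)
Choose $a$ with $\Lambda(P)=a\,|\{i:p_i\ge a\}|$. Let $m_l$ be the total mass of the atoms in $[(3/2)^la,(3/2)^{l+1}a)$. Then $\Lambda(P)\le\sum_{l\ge0}(2/3)^lm_l$, so some $m_l$ is at least $\Lambda(P)/3$. Write the corresponding interval as $[4\tau,6\tau)$, and note that $\tau\le p_1/4$. Its atoms contain at least $\Lambda(P)/(36\tau)-1/2$ disjoint pairs.

Form $Q$ from $P$ by replacing each such pair $(p,p')$ with $(p+p'-\tau,\tau)$. Then $Q$ majorizes $P$, so $L(t)=t$ and $\Phi_f=0$. On the other hand, each replacement raises $\sum g_{\tau,6\tau}$ by $\tau$. Hence $V\ge\Gamma\ge\Lambda(P)/36-\tau/2$.
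\end{IEEEproof}

When $P=Q$, the function $L$ is linear, and we obtain the following result for the SRNG problem.

\begin{corollary}
$f(F_P(M))\le D_f^*(P,P,M)\le f(F_P(M))+\rho_f(\Lambda(P))$.
\end{corollary}

The lower bound is the one behind the converse in \cite[Appendix B]{N23}. For bounded divergences and $\Lambda(P_{X^n})\to0$, it is attained asymptotically without enlarging $M_n$ at all. For concentrated spectra it need not be attained. If $P$ is uniform on $3n$ points and $M=2n$, the optimum is $\frac23f(\frac12)$, which exceeds $f(\frac23)$ for strictly convex $f$. Such sources are covered by Theorem \ref{th:main}.

Theorem \ref{th:closed} also gives the limiting divergence on the second-order scale. The proof is in the Appendix.

\begin{corollary}\label{cor:second}
Let $f(0)<\infty$ and $b_n\to\infty$. Suppose that $(\iota(X^n)-a_n)/b_n$ and $(\iota(Y^n)-a_n)/b_n$ converge in distribution, and that the limiting distribution functions $\Psi_X$ and $\Psi_Y$ are continuous and strictly increasing on $\mathbb{R}$. Suppose also that $(\log M_n-a_n)/b_n\to\sigma\in(-\infty,\infty]$. Then
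\[
D_f^*(P_{X^n},P_{Y^n},M_n)\to\int_0^{\Psi_Y(\sigma)}h(L_\infty'(t))\,dt .
\]
Here $L_\infty$ is the least concave majorant of the points $(0,0)$, $(\Psi_Y(\sigma),1)$ and $(\Psi_Y(s),\Psi_X(s))$, $s<\sigma$.
\end{corollary}

Memoryless sources with positive varentropies and $f(t)=1-\sqrt t$ give the situation solved in \cite{KH1,KH2}. The corollary needs neither independence nor Gaussian limits.

\section{Concluding Remarks}
Subadditive functions play the role for deterministic conversion that concave functions play for majorization. Together with the placement of the large atoms, they determine the asymptotically optimum value of every bounded $f$-divergence between finite-alphabet general sources, and they decide simulation for all discrete general sources. Among coins with vanishing atoms, majorization suffices for all targets exactly when the spectrum of the coin spreads out.

Some questions remain. Condition C3) excludes the forward KL divergence. For the reverse KL divergence we have shown that the remainder vanishes only under further conditions, such as those in the second part of Corollary \ref{cor:general}. We also do not know whether the term $\sqrt{p_1\log(e/p_1)}$ in Theorem \ref{th:tv} can be reduced to $p_1$ times a power of $\log(e/p_1)$.

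\appendices
\section{Proof of Corollary \ref{cor:second}}
For any distribution, any $k\ge1$ and any $\gamma>0$,
\[
\Pr\{\iota(X)\le\log k\}\le F_P(k)\le\Pr\{\iota(X)\le\log k+\gamma\}+e^{-\gamma}.
\]
Take $\gamma=\sqrt{b_n}$ and put $s_k=(\log k-a_n)/b_n$. Convergence to a continuous distribution function is uniform. Hence $F_P(k)-\Psi_X(s_k)\to0$ and $F_Q(k)-\Psi_Y(s_k)\to0$, uniformly in $k$. For the same reason, (\ref{eq:levy}) gives $\Lambda(P_{X^n})\to0$. By Theorem \ref{th:closed}, it suffices to find the limit of $\Phi_f$.

Since $\iota\ge0$ and $\Psi_X>0$ everywhere, we have $s_1\to-\infty$. Consecutive values of $s_k$ differ by at most $(\log2)/b_n$. Since $\Psi_X,\Psi_Y<1$ everywhere, reducing $M_n$ to the support sizes as in Remark \ref{rem:sort} does not change $\sigma$. So the point set that defines the majorant $L_n$ at blocklength $n$ converges, in Hausdorff distance, to the closure of the set that defines $L_\infty$.

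Extend $L_n$ and $L_\infty$ to $[0,1]$ by the value $1$. Since $h(0)=0$, the integrals do not change. The extended functions are concave and nondecreasing, and $L_n\to L_\infty$ on $(0,1)$. Hence $L_n'\to L_\infty'$ almost everywhere.

The limiting point set meets the vertical axis only at the origin, so $L_\infty$ is continuous at $0$. Thus $\int_0^1L_n'=\int_0^1L_\infty'=1$, and Scheff\'e's lemma gives $L_n'\to L_\infty'$ in $L^1$.

Finally, $h$ is continuous and convex on $[0,\infty)$, with slope at most $f(0)<\infty$. For each $\delta>0$ there is therefore a constant $K_\delta$ with $|h(u)-h(v)|\le\delta+K_\delta|u-v|$ for all $u,v\ge0$. It follows that $\int h(L_n')\to\int h(L_\infty')$. \hfill\IEEEQED

\end{document}
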